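# BAYESIAN PARAMETER ESTIMATION WITH AN ARBITRARY PRIOR: A SHARP PAIRWISE CONDITION OF CONSISTENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For locally equivalent observation laws and a denumerable parameter set, Yashin (1983) proved that the Bayesian estimator is strongly consistent if and only if the laws are pairwise singular. Keeping local equivalence, we give a pairwise sufficient condition for an arbitrary prior, expressed through the predictable characteristics of a semimartingale with jumps. It compares a process $D_t(x,y)$ with the logarithmic masses of neighborhoods of $x$ and $y$. For every nonatomic prior, $D$ is the largest symmetric integral functional of the characteristics, in a class specified below, that can serve in this comparison. The condition becomes necessary and sufficient if it may be applied to a sequence of statistics of the observations. Consistency is understood almost surely with respect to the prior.

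## CONTENTS

1. Introduction
2. Preliminaries
3. The strong consistency property in the case of an arbitrary set of parameter values
4. Some properties of the function $\psi$
5. Two parameter values compatible with one observation
6. Optimality of the consistency condition
7. Examples
8. Conclusion

## 1. INTRODUCTION

A model of an uncertain system tells us how the observations would behave for each value of an unknown parameter. From such a description it is often easy to decide whether two given values can be told apart. Identification and adaptive control require more: the true value must eventually be separated from all the others at once. This paper asks how far the first property guarantees the second.

Yashin (1983) gave the answer for a denumerable parameter set and locally equivalent laws. The Bayesian estimator is then strongly consistent exactly when the laws are pairwise singular. By the results of Kabanov et al. (1978), this can be checked from the predictable characteristics of the observations. For an uncountable set, Yashin's condition requires singularity of the mixtures over all disjoint sets of parameter values. Like the measurability conditions of Doob (1949) and Breiman et al. (1964), and the orthogonality conditions of Mauldin et al. (1983), it no longer concerns pairs of values.

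Much of the later theory follows Schwartz (1965) and combines prior mass with uniform tests or metric entropy. This was done for dependent observations by Ghosal and van der Vaart (2007), for Brownian semimartingales by van der Meulen et al. (2006), and for counting processes by Donnet et al. (2017). Barron and Cover (1991) and Zhang (2006) compare Hellinger-type divergences with code lengths and prior masses. Conditions for least squares in stochastic regression were given by Lai and Wei (1982) and Skouras (2000). Closest to our question are Lev et al. (2015), who study exact recovery of a signal in independent Gaussian noise and compare distances between signals with the growth of the signal set. These works give conclusions at individual parameter values. Ours, like Yashin's, hold for almost every value under the prior.

We develop Yashin's theorem in two ways, always assuming local equivalence.

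First, we obtain a pairwise condition for every prior (Theorem 1). It allows diffusion, jumps, discrete time and arbitrary dependence on the past. It requires no tests, no compactness and no uniformity over pairs. For a denumerable set it gives back the equivalence of consistency and singularity. Applied to statistics of the observations, it is necessary and sufficient for every prior.

Second, we determine exactly which conditions of this form are valid (Theorem 3). For diffusions, the extremal functional is twice the one supplied by the usual Bhattacharyya union bound. For jumps, it is neither the Hellinger nor the Kullback–Leibler process. Its integrand is the smaller of the two Kullback–Leibler divergences between the jump intensities. The main step is an inequality for two parameter values compatible with the same observation (Theorem 2).

## 2. PRELIMINARIES

Let $(\Omega,\mathcal F)$ carry a right-continuous filtration $(\mathcal F_t)_{t\ge0}$ that generates $\mathcal F$ and represents the observations. Let $\Theta$ be a Borel subset of a Polish space, $(P^x)_{x\in\Theta}$ a probability kernel, and $\Pi$ a prior. Put
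$$P(dx,d\omega)=\Pi(dx)P^x(d\omega),\qquad \beta(x,\omega)=x,\qquad \bar P=\int P^x\,\Pi(dx).$$
Denote by $\pi_t$ the conditional law of $\beta$ given $\mathcal F_t$, where $\mathcal F_\infty=\mathcal F$. We keep Yashin's letters for three conditions.

**(A)** $\mathsf E[\varphi(\beta)\mid\mathcal F_t]\to\varphi(\beta)$ $P$-a.s. for every $\Pi$-integrable $\varphi$.

**(C)** $P^x$ and $P^y$ are equivalent on $\mathcal F_t$ for all $x,y$ and all $t<\infty$.

**(D)** $P^x\perp P^y$ on $\mathcal F$ whenever $x\ne y$.

By Lévy's theorem, (A) means that $\pi_\infty=\delta_\beta$ a.s. Equivalently, two conditionally independent draws from $\pi_\infty$ coincide a.s. For real integrable $\beta$, this is strong consistency of the posterior mean.

Condition (C) is assumed throughout. We write $W*N_t$ for the integral of $W$ with respect to a random measure $N$ up to time $t$.

**Definition 1.** A *record* of the observations is a pair $(X,N)$. Here $X$ is a continuous $\mathbb R^m$-valued semimartingale, and $N$ is an integer-valued random measure on $(0,\infty)\times E$, with $E$ standard Borel. Fix a version of the matrix $\langle X\rangle$ and put
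$$(k,k')_t=\int_0^t k^{\top}d\langle X\rangle\,k',\qquad \|k\|_t^2=(k,k)_t .$$
We require the following under each $P^x$:

1. $X-X_0-\int d\langle X\rangle\,b_x$ is a local martingale, and $\|b_x\|_t<\infty$ for all $t$.
2. $N$ has compensator $p_x\nu$, where $0<p_x<\infty$ and the predictable random measure $\nu$ does not depend on $x$.

The functions $b_x,p_x$ are measurable for the product of the Borel and predictable $\sigma$-algebras. We also require predictable sets $G_k\uparrow\Omega\times(0,\infty)\times E$ with $1_{G_k}*N_t<\infty$ a.s. for all $k,t$.

For a semimartingale observation, one takes its jump measure and its continuous martingale part under a fixed $P^{x_0}$. A record need not generate the filtration.

A sequence of statistics $\eta_1,\eta_2,\dots$ with values in a standard Borel space, each measurable for some $\mathcal F_t$, also has a record. It uses the filtration $\sigma(\eta_n:n\le t)$, with $X=0$ and $N=\sum_n\delta_{(n,\eta_n)}$. The measure $\nu(\{n\},\cdot)$ is the conditional law of $\eta_n$ given its past under $P^{x_0}$, and $p_x$ is the conditional likelihood ratio. Taking successive pieces of the path as statistics, we cover every right-continuous observation process with left limits.

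**Definition 2.** Let $\psi$ be the symmetric function on $(0,\infty)^2$ given by
$$\psi(u,v)=u-v-v\ln(u/v),\qquad v\le u .$$
The *separation process* of a record is
$$D_t(x,y)=\tfrac12\|b_x-b_y\|_t^2+\psi(p_x,p_y)*\nu_t . \tag{1}$$

For a probability measure $\mu$ on $\Theta$, usually $\mu=\Pi$, put
$$\ell_t(x,\rho)=-\ln\mu\{z:D_t(x,z)\le\rho\}.$$
If $D_t(x,y)$ is finite for all $t$ and tends to infinity, define
$$\kappa(x,y)=\sup_{\delta>0}\ \liminf_{t\to\infty}\ \frac{\ell_t\big(x,\delta D_t(x,y)\big)+\ell_t\big(y,\delta D_t(x,y)\big)}{D_t(x,y)} . \tag{2}$$
Otherwise put $\kappa(x,y)=\infty$. All these quantities may depend on $\omega$.

## 3. THE STRONG CONSISTENCY PROPERTY IN THE CASE OF AN ARBITRARY SET OF PARAMETER VALUES

The main theorem relates (A) to the following conditions.

**(K)** There are a probability measure $\mu$ and a Borel set $\Theta_0$ with $\Pi(\Theta_0)=1$ such that, outside one $P$-null set,
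$$\kappa(\beta,y)<1\qquad\text{for all }y\in\Theta_0\setminus\{\beta\}.$$

**(K′)** Condition (K) holds, with $\mu=\Pi$, for the record of some sequence of $\{0,1\}$-valued statistics.

**Theorem 1.** *Let (C) hold. Then for every prior and every record,*
$$(K)\Rightarrow(A)\Leftrightarrow(K').$$

The times along which the quotient in (2) is small may depend on the pair and on the observed path. If $D$ is nonrandom, (K) is a numerical condition on each pair separately.

**Corollary 1** (Yashin's equivalence). *Let (C) hold, let $\Theta$ be denumerable, and let $\Pi$ charge every point. For the record of any sequence of statistics generating $\mathcal F$,*
$$(K)\Leftrightarrow(A)\Leftrightarrow(D).$$

The sufficiency of (K) follows from a bound that is uniform in time.

**Theorem 2.** *Let (C) hold, and fix a record and a probability measure $\mu$. Let $(\beta,\beta',\omega)$ be any random triple such that $(\beta,\omega)$ and $(\beta',\omega)$ both have law $P$. For $0<\varepsilon<1$ and $\lambda\ge0$, there is an event of probability at least $1-5e^{-\lambda}$ on which*
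$$(1-\varepsilon)D_t(\beta,\beta')\le(1+\varepsilon)\big[\ell_t(\beta,\rho)+\ell_t(\beta',\rho)\big]+C_\varepsilon(1+\rho+\lambda) \tag{3}$$
*for all $t,\rho\in[0,\infty)$. The constant $C_\varepsilon$ depends only on $\varepsilon$. In particular, $\kappa(\beta,\beta')\ge1$ a.s.*

We first establish some elementary inequalities. In Sections 4 and 5, $C$ denotes constants that depend only on $\varepsilon$.

## 4. SOME PROPERTIES OF THE FUNCTION $\psi$

The function $\psi$ is homogeneous of degree one and satisfies $\psi(u,v)\le|u-v|$. Put $\chi(u,v)=(\sqrt u-\sqrt v)^2$.

**Lemma 1.** $\chi\le\psi\le2\chi$.

*Proof.* By symmetry and homogeneity, take $v=1$ and $u=s^2\ge1$. Then $\psi-\chi=2(s-1-\ln s)\ge0$. Also $2\chi-\psi=s^2-4s+3+2\ln s$, which vanishes at $s=1$ and has derivative $2(s-1)^2/s$. ∎

Consider $H=\frac18\|b_x-b_y\|^2+\frac12\chi(p_x,p_y)*\nu$. This is the usual expression for the Hellinger process when the absence of a jump at a predictable time is counted as a mark. Lemma 1 gives $2H\le D\le4H$. Thus $D$ and $H$ diverge together, and their difference matters only for uncountable parameter sets.

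For a real function $h$ on $(0,\infty)$, put
$$F[h](u,v)=u\,h(u)+v\,h(v)+1-e^{h(u)+h(v)} .$$
The next lemma explains the choice of $\psi$.

**Lemma 2.** *Let $g(u)=\ln u$ for $u\le1$ and $g(u)=1-1/u$ for $u\ge1$. Then $F[g]\ge\psi$.*

*Proof.* Comparing derivatives gives $1-e^{-a}\le\ln(1+a)$ for $a\ge0$. Hence
$$e^{g(u)}\le1+\ln u,\qquad u\ge1. \tag{4}$$
Assume $v\le u$.

If $u\le1$, then
$$F[g]-\psi=(u+v)\ln u+(1-u)(1+v).$$
This is affine in $v$. Its values at $v=0$ and $v=u$ are $u\ln u+1-u$ and $2u\ln u+1-u^2$. Both are nonnegative, the second because $1/u-u\ge2\ln(1/u)$.

If $v\le1\le u$, then $F[g]-\psi=v\,(1+\ln u-e^{g(u)})\ge0$ by (4).

If $1\le v$, put $a=\ln u$ and $b=\ln v$, so that $a\ge b\ge0$. By (4),
$$
\begin{aligned}
F[g]-\psi&\ge2e^b-1-(1+a)(1+b)+e^b(a-b)\\
&=(a-b)(e^b-1-b)+2\big(e^b-1-b-b^2/2\big)\ge0 .\qquad∎
\end{aligned}
$$

We need a bounded version of $g$ that tolerates errors in its argument. Put $\theta=1-\varepsilon/2$ and $\Sigma=\chi(u,1)+\chi(v,1)$.

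**Lemma 3.** *There is a bounded continuous function $f$, depending only on $\varepsilon$, such that $f(1)=0$ and, for all positive $u,v,u',v'$,*
$$(1+u)\,[f(u)-f(u')]^2\le C\chi(u,u'), \tag{5}$$
$$uf(u')+vf(v')+1-e^{f(u')+f(v')}\ge(1-\varepsilon)\psi(u,v)+\tfrac{\varepsilon}{8}\Sigma-C\big[\chi(u,u')+\chi(v,v')\big]. \tag{6}$$

*Proof.* Choose $0<\delta\le1/4$ so that $\eta:=\delta(8+4\ln(1/\delta))\le\varepsilon/8$. Put $g_\delta(u)=g(u\vee\delta)$ and $f=\theta g_\delta$.

The function $f$ is Lipschitz in $\sqrt u$, so $[f(u)-f(u')]^2\le C\chi(u,u')$. It is also bounded and Lipschitz in $\ln u$, so
$$|f(u)-f(u')|\le C\min\{1,|\ln(u'/u)|\}\le C\big|\sqrt{u'/u}-1\big| .$$
These two bounds give (5).

Since $g(\delta)<0$, Lemma 2 gives
$$F[g_\delta](u,v)\ge F[g](u\vee\delta,v\vee\delta)\ge\psi(u\vee\delta,v\vee\delta).$$
If $u<\delta\le v$, then
$$\psi(u,v)-\psi(\delta,v)\le\delta+\delta\ln(v/\delta)\le\delta\big(v+\ln(1/\delta)\big)\le\eta\Sigma,$$
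because $\chi(u,1)\ge1/4$ and $v\le2+2\chi(v,1)$. If $u,v<\delta$, then $\psi(u,v)\le\delta\le\eta\Sigma$. In all cases,
$$F[g_\delta]\ge\psi-\eta\Sigma .$$
This bound, convexity of the exponential and Lemma 1 yield
$$F[g_\delta/2](u,v)\ge\tfrac12F[g_\delta](u,1)+\tfrac12F[g_\delta](v,1)\ge\tfrac12(1-\eta)\Sigma .$$
The map $h\mapsto F[h]$ is concave, and $f=(1-\varepsilon)g_\delta+\varepsilon g_\delta/2$. Therefore
$$F[f]\ge(1-\varepsilon)\psi+\tfrac\varepsilon4\Sigma . \tag{7}$$

Put $\Delta=f(u')-f(u)$, $\Delta'=f(v')-f(v)$ and $W=e^{f(u)+f(v)}$. The left side of (6) equals
$$F[f](u,v)+(u-W)\Delta+(v-W)\Delta'-W\big(e^{\Delta+\Delta'}-1-\Delta-\Delta'\big).$$
We have $|u-1|\le\sqrt{2(1+u)\Sigma}$ and $|W-1|\le C\sqrt\Sigma$. By (5), $|(u-W)\Delta|\le C\sqrt{\Sigma\,\chi(u,u')}$, and similarly for $v$. The last term has modulus at most $C(\Delta^2+\Delta'^2)$. Now (6) follows from (5), (7) and the inequality between the arithmetic and geometric means. ∎

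## 5. TWO PARAMETER VALUES COMPATIBLE WITH ONE OBSERVATION

The next two lemmas are standard. The second is Ville's inequality applied to a mixture, as in Robbins (1970).

**Lemma 4.** *Under a probability $Q$, let $L$ be a continuous local martingale with $L_0=0$. Let $N$ have finitely many points up to time $T$ and compensator $q$. For bounded predictable $\varphi$, the process*
$$\exp\big\{L-\tfrac12\langle L\rangle+\varphi*N-(e^\varphi-1)*q\big\}$$
*is a supermartingale on $[0,T]$.*

*Proof.* Put $W=e^\varphi-1$, $\hat W_s=\int W(s,e)\,q(\{s\},de)$ and $Y=\exp(\varphi*N-W*q)$. Comparing jumps and continuous parts gives
$$Y_t=1+(Y_-e^{-\hat W}W)*(N-q)_t-\sum_{s\le t}Y_{s-}\big[1-e^{-\hat W_s}(1+\hat W_s)\big].$$
The sum is nondecreasing, and $Y$ has finite variation. Hence $Y\exp(L-\frac12\langle L\rangle)$ is a local martingale minus a nondecreasing process. It is nonnegative, so Fatou's lemma completes the proof. ∎

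**Lemma 5.** *Let $U_t(z)$ be jointly measurable and right-continuous in $t$, with $U_0(z)=0$. Suppose each $e^{U(z)}$ is a $Q$-supermartingale. Then, with $Q$-probability at least $1-e^{-\lambda}$,*
$$\int e^{U_t(z)}\mu(dz)\le e^\lambda\qquad\text{for all }t\le T .$$

*Proof.* The integral is a nonnegative supermartingale starting at one. The maximal inequality gives the assertion at rational times and at $T$. Right continuity and Fatou's lemma extend it to all times. ∎

**Proof of Theorem 2.**

*Step 1: reduction.* It suffices to treat $t\le T<\infty$, with $N$ having finitely many points up to $T$. Indeed, replace $N$ by $1_{G_k}N$ and take $T=k$. The resulting processes satisfy $D^k\uparrow D$ and $\ell^k\le\ell$. The upper limit of the corresponding events has probability at least $1-5e^{-\lambda}$, and (3) holds on it.

On $\mathcal F_T$, the measure $\bar P$ and all the $P^x$ have the same null sets, which we add to the filtration. We apply Girsanov's theorem (Jacod and Shiryaev 2003, III.3.17 and III.3.24). It provides a predictable $\bar b$ with $\|\bar b\|_T<\infty$ such that
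$$\bar X=X-X_0-\int d\langle X\rangle\,\bar b$$
is a $\bar P$-local martingale. It also shows that the $\bar P$-compensator of $N$ has the form $\bar\nu=r\nu$. By equivalence, we may take $0<r<\infty$.

Put $a_x=b_x-\bar b$ and $u_x=p_x/r$. By homogeneity,
$$D(x,y)=\tfrac12\|a_x-a_y\|^2+\psi(u_x,u_y)*\bar\nu .$$
With $f$ from Lemma 3, define
$$
\begin{aligned}
S(z)&=\theta\int a_z^{\top}d\bar X+f(u_z)*N,\\
m(x,z)&=\theta\,(a_x,a_z)+u_xf(u_z)*\bar\nu,\\
M(x,z)&=S(z)-m(x,z),\\
\Gamma(z,z')&=\tfrac12\theta^2\|a_z+a_{z'}\|^2+\big(e^{f(u_z)+f(u_{z'})}-1\big)*\bar\nu,\\
V(x)&=\|a_x\|^2+\chi(u_x,1)*\bar\nu .
\end{aligned}
$$
The process $M(x,z)$ is a $P^x$-local martingale.

The stochastic integrals have versions that are jointly measurable in $(z,t,\omega)$ and continuous in $t$ (Stricker and Yor 1978). Call $z$ *regular* at $\omega$ if $\|a_z\|_T+(1+u_z)*\bar\nu_T<\infty$. Each fixed $z$ is a.s. regular. Hence, almost surely, $\beta$, $\beta'$ and $\mu$-almost every $z$ are regular. We set the five processes equal to zero at irregular arguments, and likewise the process $U$ below.

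*Step 2: a pathwise inequality.* For regular $x,y,z,z'$, we claim that
$$m(x,z)+m(y,z')-\Gamma(z,z')\ge(1-\varepsilon)D(x,y)+\tfrac\varepsilon8\big[V(x)+V(y)\big]-C\big[D(x,z)+D(y,z')\big]. \tag{8}$$
For the jump terms, integrate (6) and use Lemma 1.

When $z=x$ and $z'=y$, the continuous terms on the left equal
$$\tfrac12\theta^2\|a_x-a_y\|^2+\theta(1-\theta)\big(\|a_x\|^2+\|a_y\|^2\big).$$
Here $\theta^2\ge1-\varepsilon$ and $\theta(1-\theta)\ge\varepsilon/4$. For general $z,z'$, put $d=\|a_z-a_x\|+\|a_{z'}-a_y\|$. The continuous terms change by at most
$$2(\|a_x\|+\|a_y\|)\,d+d^2/2\le\tfrac\varepsilon8\big(\|a_x\|^2+\|a_y\|^2\big)+Cd^2 .$$
This proves (8).

*Step 3: three maximal inequalities.* By Lemma 4, $\exp\{S(z)+S(z')-\Gamma(z,z')\}$ is a $\bar P$-supermartingale. By Lemma 5, outside an event of probability at most $e^{-\lambda}$,
$$\iint e^{S_t(z)+S_t(z')-\Gamma_t(z,z')}\,\mu(dz)\mu(dz')\le e^\lambda,\qquad t\le T. \tag{9}$$

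Next fix $x$ and $0<\gamma\le1$. Apply Lemma 4 under $P^x$ to the continuous and jump integrands of $-\gamma M(x,x)$. The exponent is
$$-\gamma M(x,x)-\tfrac12\gamma^2\theta^2\|a_x\|^2-\big(e^{-\gamma f(u_x)}-1+\gamma f(u_x)\big)u_x*\bar\nu .$$
By (5) with $u'=1$, this is at least $-\gamma M(x,x)-C\gamma^2V(x)$. Choose $\gamma$ with $C\gamma\le\varepsilon/8$. Outside an event of $P^x$-probability at most $e^{-\lambda}$,
$$M_t(x,x)\ge-\tfrac\varepsilon8V_t(x)-\lambda/\gamma,\qquad t\le T. \tag{10}$$

Finally, apply Lemma 4 under $P^x$ to the integrands of $[M(x,x)-M(x,z)]/\varepsilon$. The jump integrand $\varphi=[f(u_x)-f(u_z)]/\varepsilon$ is bounded. By (5),
$$u_x(e^\varphi-1-\varphi)\le C\chi(u_x,u_z).$$
Thus, for a suitable $C$, the process
$$U(x,z)=\varepsilon^{-1}\big[M(x,x)-M(x,z)\big]-C\,D(x,z)$$
has an exponential that is a $P^x$-supermartingale. Outside an event of $P^x$-probability at most $e^{-\lambda}$,
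$$\int e^{U_t(x,z)}\mu(dz)\le e^\lambda,\qquad t\le T. \tag{11}$$

Both $(\beta,\omega)$ and $(\beta',\omega)$ have law $P$. Therefore, with probability at least $1-5e^{-\lambda}$, inequality (9) holds, and (10) and (11) hold at both $\beta$ and $\beta'$.

*Step 4: choice of two neighbors.* Work on this event, with the regularity described in Step 1. Write $x=\beta$ and $y=\beta'$, and fix $t$ and $\rho$. We may suppose that $\ell=\ell_t(x,\rho)$ and $\ell'=\ell_t(y,\rho)$ are finite.

Draw $z,z'$ independently from $\mu$ conditioned on $\{D_t(x,\cdot)\le\rho\}$ and $\{D_t(y,\cdot)\le\rho\}$, respectively. By (9), (11) and Markov's inequality, each of the following fails with probability at most $1/4$:
$$
\begin{gathered}
S_t(z)+S_t(z')-\Gamma_t(z,z')\le\ell+\ell'+\lambda+\ln4,\\
U_t(x,z)\le\ell+\lambda+\ln4,\qquad U_t(y,z')\le\ell'+\lambda+\ln4 .
\end{gathered}
$$
Hence some regular $z,z'$ satisfy all three. The second inequality and (10) give
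$$S_t(z)\ge m_t(x,z)-\tfrac\varepsilon8V_t(x)-\varepsilon\ell-C(1+\rho+\lambda).$$
The third gives the corresponding bound for $S_t(z')$. Insert both into the first inequality and apply (8). The terms containing $V$ cancel, and (3) follows.

*Step 5: the limit.* Almost surely, (3) holds for all $t,\rho$ with some finite $\lambda$. Suppose $D_t(\beta,\beta')$ is finite and tends to infinity. Taking $\rho=\delta D_t(\beta,\beta')$ shows that the lower limit in (2) is at least $(1-\varepsilon-C_\varepsilon\delta)/(1+\varepsilon)$. Let $\delta\downarrow0$, and then let $\varepsilon\downarrow0$ along a sequence. This gives $\kappa(\beta,\beta')\ge1$. In the remaining cases, $\kappa=\infty$ by definition. ∎

**Proof of Theorem 1.**

(K) ⇒ (A). Draw $\omega$ from $\bar P$, and then draw $\beta,\beta'$ independently from $\pi_\infty$. Almost surely, $\beta'\in\Theta_0$ and, by Theorem 2, $\kappa(\beta,\beta')\ge1$. Condition (K) forces $\beta'=\beta$, which proves (A).

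(K′) ⇒ (A). Apply the preceding implication to the filtration of the statistics. It shows that $\beta$ is a.s. a measurable function of them.

(A) ⇒ (K′). Let $A_0,A_1,\dots$ be Borel sets separating the points of $\Theta$. Let $2^{j(n)}$ be the largest power of two dividing $n$, and put $q_n=1_{A_{j(n)}}$.

Suppose $\eta_1,\dots,\eta_{n-1}$ have been chosen. By (C), the null atoms of their $\sigma$-algebra are the same for all $P^x$. Let $c_n(x)>0$ be the least $P^x$-probability of a non-null atom. Put $\eta_n=1\{\pi_t(A_{j(n)})>1/2\}$, where by (A) we can take $t$ so large that
$$\Pi\big\{x:P^x(\eta_n\ne q_n(x))>2^{-n}c_n(x)\big\}\le2^{-n}.$$
By the Borel–Cantelli lemma, for $\Pi$-almost every $x$ there is a least $n_0(x)$ such that, on all non-null atoms,
$$P^x\big(\eta_n\ne q_n(x)\mid\eta_1,\dots,\eta_{n-1}\big)\le2^{-n},\qquad n\ge n_0(x).$$

Consider a path that avoids the null atoms. Every increment of $D(x,y)$ is at most $2$. For $n\ge\max\{n_0(x),n_0(y)\}$, the $n$th increment is at most $2^{1-n}$ if $q_n(x)=q_n(y)$. Otherwise it is at least $2-4\cdot2^{-n/2}$, by Lemma 1. Each value of $j(n)$ occurs with positive density. Hence $\liminf D_n(x,y)/n>0$ whenever $x\ne y$ and both $n_0(x)$ and $n_0(y)$ are finite.

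Let $\Theta(x,J)$ be the set of $z$ such that $n_0(z)=n_0(x)$ and $1_{A_j}(z)=1_{A_j}(x)$ for all $j<J$. On this set,
$$D_n(x,z)\le2n_0(x)+2+2^{1-J}n .$$
There are only countably many such sets. Therefore, for $x$ in a Borel set $\Theta_0$ of full prior measure, $n_0(x)$ is finite and $\Pi(\Theta(x,J))>0$ for every $J$. For these $x$ and every $c>0$, the quantity $\ell_n(x,cn)$ is bounded for large $n$. Thus $\kappa(x,y)=0$ for all distinct $x,y\in\Theta_0$. ∎

**Proof of Corollary 1.** The implication (A) ⇒ (D) is immediate, so only (D) ⇒ (K) remains. We use the discrete-time theorem of Kabanov, Liptser and Shiryaev (Shiryaev 1996, Chapter VII, §6). It states that locally equivalent $P^x,P^y$ are singular if and only if $\chi(p_x,p_y)*\nu_\infty=\infty$ $P^x$-a.s. By Lemma 1, (D) therefore gives $D_\infty(x,y)=\infty$ $P^x$-a.s. With $\mu=\Pi$, we have $\ell_t(x,\rho)\le-\ln\Pi\{x\}$, so $\kappa(x,y)=0$. Since there are countably many pairs, (K) follows. ∎

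## 6. OPTIMALITY OF THE CONSISTENCY CONDITION

A larger denominator in (2) would give a weaker requirement. We now determine which denominators are allowed.

Let $\alpha\ge0$. Let $\Phi:(0,\infty)^2\to[0,\infty)$ be Borel, symmetric, homogeneous of degree one, and zero on the diagonal. Put
$$D^{\alpha,\Phi}_t(x,y)=\alpha\|b_x-b_y\|_t^2+\Phi(p_x,p_y)*\nu_t . \tag{12}$$
Homogeneity makes this expression independent of the choice of $\nu$. Let $(K^{\alpha,\Phi})$ be condition (K) with the denominator in (2) replaced by (12). A quotient with zero denominator is taken to be infinite.

**Theorem 3.** *Fix any nonatomic prior $\Pi$. The implication $(K^{\alpha,\Phi})\Rightarrow(A)$ holds for all models satisfying (C), and all their records, if and only if*
$$\alpha\le\tfrac12\qquad\text{and}\qquad\Phi(u,v)\le\psi(u,v)\ \text{ for all }u,v>0 .$$
*Otherwise it fails, with $\mu=\Pi$, for a Gaussian or a Poisson process with nonrandom characteristics.*

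In particular, the constant $1$ in (K) cannot be increased. The Bhattacharyya union bound corresponds to $2H=D^{1/4,\chi}$, which is valid but not extremal. The average of the two Kullback–Leibler processes is not valid when jumps are allowed.

The next result explains why the necessary and sufficient condition (K′) involves a choice of statistics.

**Theorem 4.** *For every nonatomic prior there are two Poisson models satisfying (C) that have the same nonrandom $D^{\alpha,\Phi}_t(x,y)$ for all $\alpha,\Phi,t,x,y$, such that (A) holds in one and fails in the other.*

Every nonatomic probability on a standard Borel space is Borel isomorphic to the fair coin measure (Kechris 1995, Theorem 17.41). We may therefore take $\Theta=\{0,1\}^{\mathbb N}$ with this measure. Write $x|n$ for the first $n$ digits of $x$. Divide $(n-1,n]$ into $2^n$ equal intervals $I_w$, indexed by the words $w$ of length $n$. Consider two models.

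*Gaussian model.* Under $P^x$, $X$ is a Wiener process with drift $\sigma2^{n/2}$ on each $I_{x|n}$ and zero drift elsewhere. Put $J=\sigma^2/2$.

*Poisson model.* Under $P^x$, $N$ has intensity $2^nv$ on $I_{x|n}$ and $2^nu$ on the rest of $(n-1,n]$. Put $J=v\ln(v/u)-v+u$.

Both models satisfy (C). The following lemma is a form of the classical threshold for multiplicative cascades (Kahane and Peyrière 1976), and its first half uses the argument of Lyons (1997). Arias-Castro et al. (2008) studied detection in such tree models. In the Gaussian case, the gap of a factor two from the union bound is familiar from orthogonal signaling (Gallager 1968).

**Lemma 6.** *In both models, (A) fails if $J<\ln2$ and holds if $J>\ln2$.*

*Proof.* Let $Q$ be the law with zero drift, or with intensity $2^nu$ throughout $(n-1,n]$. Let $\zeta_w$ be the logarithm of the likelihood ratio, on $I_w$, of the signal against $Q$. Under $Q$, these variables are independent and identically distributed, with $\mathsf E e^{\zeta_w}=1$. Under $P^x$, they remain independent and only the $\zeta_{x|n}$ change their law. These are identically distributed with mean $J$. Let $Y(w)$ be the sum of $\zeta$ over the nonempty initial segments of $w$.

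Suppose $J<\ln2$. The density of $\bar P$ with respect to $Q$, for the observations up to time $n$, is
$$Z_n=2^{-n}\sum_{|w|=n}e^{Y(w)} .$$
Under $P^x$, its conditional expectation given $(\zeta_{x|k})_{k\ge1}$ is at most $\sum_{k\ge0}2^{-k}e^{Y(x|k)}$. This series converges a.s. by the strong law. By Fatou's lemma, $\liminf Z_n<\infty$ $\bar P$-a.s. The singular part of $\bar P$ is carried by $\{Z_n\to\infty\}$, so $\bar P\ll Q$.

The observation laws given $\beta_1=0$ and given $\beta_1=1$ therefore have densities with respect to $Q$. These densities are the limits of $2^{1-n}\sum_{|w|=n,\,w_1=i}e^{Y(w)}$ for $i=0,1$. They are independent under $Q$, so both are positive with positive probability. The two laws are not singular, and (A) fails.

Suppose $J>\ln2$. Under $P^x$, let $w$ be a word that is not an initial segment of $x$. The sums $2^{-n}\sum e^{Y(w')-Y(w)}$, taken over the extensions $w'$ of $w$ of length $n$, form a nonnegative martingale and are a.s. bounded. Hence, almost surely, $\limsup Y(y|n)/n\le\ln2$ for all $y\ne x$, whereas $Y(x|n)/n\to J$. Two draws from $\pi_\infty$ both have the latter property, so they coincide. ∎

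**Proof of Theorem 3.** If $\alpha\le1/2$ and $\Phi\le\psi$, then $(K^{\alpha,\Phi})$ implies (K), and Theorem 1 applies.

For the converse, note that in both models $\ell_n(x,\rho)\le n\ln2$ for every $\rho\ge0$.

Suppose $\alpha>1/2$. Choose $\sigma$ with $\sigma^2/2<\ln2<\alpha\sigma^2$. For $x\ne y$, the Gaussian model has $D_n(x,y)\to\infty$ and
$$D_n^{\alpha,\Phi}(x,y)=2\alpha\sigma^2n+O(1).$$
The modified lower limit in (2) is at most $\ln2/(\alpha\sigma^2)<1$. Yet (A) fails by Lemma 6.

Suppose $\Phi(u,v)>\psi(u,v)$ for some $v<u$. Multiply $u$ and $v$ by a common factor so that $\psi(u,v)<\ln2<\Phi(u,v)$. For $x\ne y$, the Poisson model has $D_n(x,y)\to\infty$ and
$$D_n^{\alpha,\Phi}(x,y)=2\Phi(u,v)n+O(1).$$
Thus $(K^{\alpha,\Phi})$ holds. But $J=\psi(u,v)<\ln2$, so (A) fails. ∎

**Proof of Theorem 4.** Since $\Phi$ is symmetric and vanishes on the diagonal, interchanging $u$ and $v$ in the Poisson model leaves (12) unchanged. For $(u,v)=(1,1/8)$, we have $J=(7-\ln8)/8<\ln2$. For $(u,v)=(1/8,1)$, we have $J=\ln8-7/8>\ln2$. Apply Lemma 6. ∎

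## 7. EXAMPLES

(1) For a diffusion-type process $d\xi_t=A(\beta,t,\xi)\,dt+B(t,\xi)\,dw_t$ with $B\ne0$,
$$D_t(x,y)=\frac12\int_0^t\frac{[A(x,s,\xi)-A(y,s,\xi)]^2}{B(s,\xi)^2}\,ds .$$
For a nonexplosive Markov jump process with rates $q^x_{ij}(s)$,
$$D_t(x,y)=\int_0^t\sum_j\psi\big(q^x_{\xi_{s-}j}(s),\,q^y_{\xi_{s-}j}(s)\big)\,ds,$$
where the sum is over the possible transitions.

In these models, or any other satisfying (C), let $\Theta\subset\mathbb R^d$. Suppose that, almost surely,
$$D_t(x,z)\le R_t|x-z|^2\qquad\text{for all }x,z,t,$$
where $R_t$ is finite, possibly random, and increases to infinity. Then (A) holds provided that, almost surely,
$$\limsup_{t\to\infty}\frac{D_t(\beta,y)}{\ln R_t}>d\qquad\text{for all }y\ne\beta . \tag{13}$$
No regularity of the prior is needed. Indeed, every probability $\Pi$ on $\mathbb R^d$ satisfies $\liminf_{r\downarrow0}r^{-d}\,\Pi\{z:|z-x|\le r\}>0$ for $\Pi$-almost every $x$. At such points, $\ell_t(x,1)\le\frac d2\ln R_t+O(1)$, so (13) gives (K).

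The constant $d$ cannot be lowered in this statement. For $s<d$, map $\{0,1\}^{\mathbb N}$ onto a product of $d$ Cantor sets of ratio $2^{-d/s}$, assigning the digits cyclically to the coordinates. Sequences that differ in their first $n$ digits are then at distance at least $c\,2^{-n/s}$. In the Gaussian model of Section 6, we may take $R_t=C\lceil t\rceil2^{2\lceil t\rceil/s}$. The quotient in (13) tends to $s\sigma^2/(2\ln2)$. This can be made arbitrarily close to $d$ while $\sigma^2<2\ln2$, so that (A) fails.

(2) Let $\xi_n=x_n+w_n$, with independent standard normal $w_n$ and $x$ in a Borel set $\Theta\subset\mathbb R^{\mathbb N}$. Suppose the number $M_k$ of different initial segments of length $k$ is finite and tends to infinity. Then (A) holds for every prior if
$$\limsup_{k\to\infty}\frac{\sum_{n\le k}(x_n-y_n)^2}{\ln M_k}>4\qquad\text{for each pair }x\ne y. \tag{14}$$

To see this, observe instead a Wiener process with drift $x_n$ on $(n-1,n]$. This adds only independent Brownian bridges, and gives $D_k=\frac12\sum_{n\le k}(x_n-y_n)^2$. Let $k_j$ be the largest $k$ with $M_k\le2^j$. Let $\mu_j$ be uniform on a set of representatives of the segments of length $k_j$. For $\mu=\sum_{j\ge1}\mu_j/(j(j+1))$, we have $\ell_k(x,0)\le(1+o(1))\ln M_k$. Thus (14) implies (K).

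The constant $4$ is optimal. Write the Gaussian model of Section 6 with one coordinate for each word, ordered by length. The upper limit in (14) is then $2\sigma^2/\ln2$, and (A) fails whenever this is less than $4$. Criteria based on the growth of $M_k$ were introduced by Lev et al. (2015). Condition (14) needs no uniformity over pairs of signals.

(3) Let $\xi_n=\sigma_ne^{2\pi inx}+w_n$ for $n\in\mathbb Z$, where $x\in\mathbb R/\mathbb Z$. The real and imaginary parts of the $w_n$ are independent standard normal variables, and $|\sigma_n|$ is nonincreasing away from zero on both sides. Reveal the observations in order of $|n|$, and put $\Lambda_k=\sum_{|n|<k}|\sigma_n|^2$. Then (A) holds for every prior if
$$\limsup_{k\to\infty}\Lambda_k/\ln k>2 . \tag{15}$$
Indeed, for $x\ne y$, summation by parts gives
$$D_k(x,y)=\sum_{|n|<k}|\sigma_n|^2\big(1-\cos2\pi n(x-y)\big)=\Lambda_k+O(1).$$
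Also $D_k(x,z)\le2\pi^2k^2\Lambda_k|x-z|^2$. With $\mu$ equal to Lebesgue measure, each term in the numerator of (2) is at most $\ln k+O(1)$. Hence (15) gives (K).

Consistency for every prior implies that singular priors induce singular mixtures. For a continuous kernel on a $\sigma$-compact parameter space, with sequential observations as here, Mauldin et al. (1983) proved that this property yields estimators that are strongly consistent at every parameter value. Thus the unspecified recovery constant in Theorem 1.3 of Lev et al. (2015) may be taken equal to $2$.

## 8. CONCLUSION

Under local equivalence, Yashin's pairwise approach extends to arbitrary priors. It is enough that the separation process of two parameter values diverge and outgrow, along some sequence of times, the sum of the negative logarithmic masses of their neighborhoods. For a denumerable set these masses stay bounded below, and divergence alone remains.

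Among the functionals (12), the process (1) is the largest that can serve in this condition, for the continuous part and for every ratio of jump intensities. The condition is not necessary for a fixed record, and Theorem 4 shows that no condition using only the prior and these functionals of that record can characterize consistency. It becomes necessary and sufficient once a choice of statistics is allowed.
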